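# Algorithms and Lower Bounds for Near-Optimal Traffic Summarization in a Memory Hierarchy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router that summarizes its traffic has several memories. The small ones keep up with every packet, and the large ones can be consulted only occasionally. Hybrids of sampled NetFlow and sample-and-hold were designed to respect both a limit on counters and a limit on lookups. We determine how accurate any summary can be under such limits.

We consider worst-case streams of at most $m$ packets and any hierarchy of $O(\log m)$ memories. Each memory has its own capacity and access budget, and one is accessible on every packet. A query sums an arbitrary function of the flow size over a subpopulation chosen afterwards. For queried flows of at most $m/2$ packets, we give explicit formulas for the least variance of an unbiased estimator and for the least mean squared error of any estimator. Both are tight up to polylogarithmic factors in resources and error. One sketch, which does not depend on the function, attains both. It applies a random hash function to the key of every packet. The lower bounds hold for all algorithms, even if reads are free.

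One consequence, up to the same factors, is that $s$ fast words together with $k\ge s$ slow words that are accessed $k^2/s$ times are as good as $k$ fast words, for every function. When $k^2/s$ is well below $m$, fewer accesses do not suffice.

**Categories and Subject Descriptors:** C.2.3: network monitoring; F.2.3: tradeoffs between complexity measures

**Keywords:** sample-and-hold, subpopulation queries, memory hierarchies, time-space tradeoffs.

## 1. INTRODUCTION

A traffic summary is collected before its queries are known. An operator may later select any set of flows and ask for its number of packets, its number of flows, or the number of its flows that exceed a quota. Each of these is a sum $\sum_{f\in J}g(w(f))$, where $J$ is the subpopulation, $w(f)$ is the size of flow $f$, and $g$ is chosen with the query.

Cohen, Duffield, Kaplan, Lund, and Thorup [6] asked for the most accurate summary that a router's resources allow. They stressed that memory size and access speed are separate constraints. Sample-and-hold (SH) [9, 8] makes good use of its counters but needs a lookup for every packet. Sampled NetFlow needs few lookups but measures large flows poorly. The *hybrids* of [6] interpolate between the two, with one sampling rate for lookups and a lower one for admitting flows. The design in [6] also divides its counts between SRAM and DRAM.

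The estimators of [6] are optimal for the counts that are collected. This leaves open which counts should be collected and in which memory, and whether an entirely different algorithm could do much better with the same hardware. We answer these questions for worst-case streams, up to polylogarithmic factors.

### Overview

**The tradeoff.** Suppose memory $\ell$ holds $s_\ell$ words and can be accessed $a_\ell$ times in a measurement period. The power of the hierarchy is described by one function:
$$
M(j,b)=\min_{b\le y\le j}\ \max_\ell\ \min\Big\{s_\ell\,y,\ \ a_\ell\max\big(1,\,b^2/y\big)\Big\}.\tag{1}
$$
Informally, $M(j,b)$ is the length of the longest stream on which all flows of size $j$ can be measured to within $b$ packets. Such a flow passes through every intermediate size $y$. In a stream of $M$ packets, up to $M/y$ flows reach that size. Counting $y$ packets to within $b$ takes a sampling rate of $\min(1,y/b^2)$. So for every $y$, some memory must be both large enough and fast enough. Theorems 3.1 and 3.2 express the optimal error for every $g$ in terms of (1).

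**A cascade of hybrids.** Our sketch cuts each flow into segments of geometrically growing length. Each segment is counted by its own hybrid SH table, placed in the fastest memory that can hold it. A growing flow therefore moves to smaller and faster memories.

**Estimators.** We run cascades on nested hash samples of the flows. Smaller samples are measured more precisely, and each corrects the bias of the one before it. The resulting adjusted weights are exactly unbiased for every $g$, under hard limits on all resources.

**Lower bounds.** The main tool is an information inequality. If independent random increments to many counters are divided among $T$ players, a public transcript reveals about the final counts only an $O(\log T/T)$ fraction of what it reveals about the increments. Dividing a stream into $T$ rounds then lets us charge capacity and accesses in a single bound.

**Scope.** We count packets, not bytes. The limited resource is memory access, so every packet's key may be hashed and checked against the fastest memory. We have not optimized the logarithmic factors, and we make no experimental claims.

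## 2. RELATED WORK

The closest work is [6], from which we take the hybrid tables, the rank-based description, and the idea of keeping separate counts for separate parts of a flow. Later summaries of unaggregated streams [7, 21] improve the use of a single memory that sees every packet. Cohen [5] interpolates between flow sampling and SH to estimate capped frequency statistics.

SRAM/DRAM counter architectures [20, 18] reduce DRAM traffic but keep some fast bits for every counter. In our setting most recorded flows have no fast state. NitroSketch [15] reduces the cost of updating a sketch by sampling the updates. Jayaram, Woodruff, and Zhou [14] study frequency moments and heavy hitters with few state changes. These works concern particular architectures or statistics.

When packets are discarded without being read, recovering flow statistics is an ill-conditioned inversion problem [12, 22, 17]. McGregor et al. [16] give space bounds for several statistics in that model. It differs from ours because it does not permit selecting packets by key.

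For a single memory with unlimited access, there are universal sketches and space characterizations for broad classes of frequency sums [2, 3, 23]. Our subject is the dependence on access budgets across several memories. We know of no published characterization of this dependence for general $g$.

Several techniques are borrowed. Nested subsampling with telescoping corrections follows [13, 4], and the same debiasing device is used in simulation [19]. The direct sum argument follows [1]. Woodruff and Zhang [24] proved related lower bounds for distributed sums. Our last reduction uses the data processing argument for correlations in [11]. Bounds on symmetric polynomials of the kind used in Section 8.3 go back to [10].

## 3. MODEL AND MAIN RESULTS

A stream has at most $m$ packets, where $m$ is a sufficiently large power of two. Each packet has a key from a universe $U$ with $m\le |U|\le m^{O(1)}$. The size $w(f)$ of key $f$ is its number of packets, and a *flow* is a key of positive size. A word has $\Theta(\log m)$ bits.

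A *hierarchy* $H$ consists of memories $\ell=0,\dots,h$, where $h=O(\log m)$. Memory $\ell$ holds at most $s_\ell$ words, and at most $a_\ell$ word accesses to it are allowed during the stream. We assume
$$a_0=\infty,\qquad 1\le s_\ell\le\min(a_\ell,m).$$
We write $\lambda H$ for the hierarchy with all capacities and budgets multiplied by $\lambda$.

An algorithm may do any computation on each packet, and it has free access to a read-only random string. Only the memories persist between packets. When the stream ends, an estimator receives the memories, the random string, and a set $J\subseteq U$. It estimates
$$g(J)=\sum_{f\in J}g(w(f)),$$
where $g:\{0,\dots,m\}\to\mathbb R$ is any function with $g(0)=0$. The stream and the query are independent of the random string.

For integers $1\le b\le j\le m$, define $M(j,b)$ by (1), with $y$ real, and put
$$\sigma(j,b)=M(j,b)/m,\qquad \Delta(j,b)=|g(j)-g(j-b)|.$$
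Memory $0$ ensures that $M(j,b)\ge b$. Call the pair $(j,b)$ *unresolved* if $\sigma(j,b)\le1$. For an integer $1\le q\le m$, write $q_j=\min(q,m/j)$. Define
$$
V_H(L)=\max\frac{\Delta(j,b)^2}{\sigma(j,b)},\qquad
R_H(L,q)=\max\ \Delta(j,b)^2\min\Big\{q_j^2,\ \frac{q_j}{\sigma(j,b)}\Big\}.\tag{2}
$$
Both maxima range over the unresolved pairs with $j\le L$. An empty maximum is $0$.

The following theorems hold for every $H$ and $g$, with one factor $\lambda=\log^{O(1)}m$. The sketch of Section 4 runs on $\lambda H$ and does not depend on $g$, $L$, or $q$.

**THEOREM 3.1 (unbiased estimators).**

*(a) For every $L\le m$, the sketch yields adjusted weights $A(f)$ with $\mathsf E A(f)=g(w(f))$ for every stream and key. If all keys in $J$ have size at most $L$, then*
$$\mathrm{VAR}\Big(\sum_{f\in J}A(f)\Big)\le \log_2 m\sum_{f\in J}V_H(w(f))+\frac{V_H(L)}m .$$

*(b) Let $L\le m/2$. Suppose an algorithm on $H$ estimates $g(w(f))$ without bias, for every stream and every key of size at most $L$. Then for some stream and some such key, its variance is at least $V_{\lambda H}(L)$.*

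An *$(L,q)$-query* is a set $J$ that contains at most $q$ flows, each of size at most $L$.

**THEOREM 3.2 (arbitrary estimators).**

*(a) For all $L,q\le m$, the sketch yields an estimator with mean squared error $O(\log m)\,R_H(L,q)$ on every stream and every $(L,q)$-query.*

*(b) If $L\le m/2$, every algorithm on $H$ has mean squared error at least $R_{\lambda H}(L,q)/\lambda$ on some stream and some $(L,q)$-query.*

The upper bounds charge for both reads and writes. The lower bounds hold even if only writes are charged.

## 4. SKETCHING ALGORITHM

Let $D=\log_2m$, and let $\tau\ge 8D$ be a sufficiently large constant multiple of $D$. *With high probability* means with probability at least $1-m^{-C}$, where the constant $C$ can be made as large as needed through the choice of $\tau$.

**Layers.** The random string gives each key an independent depth $\mathrm{dep}(f)\in\{0,\dots,D\}$, with $\Pr[\mathrm{dep}(f)\ge d]=2^{-d}$. Layer $d$ processes the flows of depth at least $d$. Its expected load is at most $m_d=m2^{-d}$ packets. We describe one layer.

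**Segments.** Each packet receives an independent uniform rank in $[0,1]$. For $i=1,2,4,\dots,m_d$, let $t_i$ be the position, within its flow, of the first packet of rank at most $\tau/i$. Put $t_i=\infty$ if there is no such packet. Then $1=t_1\le t_2\le t_4\le\cdots$.

For $i<m_d$, *segment $i$* consists of the flow's packets at positions in $[t_i,t_{2i})$. Segment $m_d$ runs from $t_{m_d}$ to the end of the flow. The segment lengths $n_i$ sum to the size of the flow.

**The guard.** The last segment is counted exactly by an SH table in memory $0$, called the guard. A packet of rank at most $\tau/m_d$ creates a record for its flow there, unless one exists. A packet that creates or finds a guard record is counted in it and goes no further in this layer.

**The tables.** For each $i<m_d$, let
$$\alpha_i=\max\{a_\ell:\ 2i\,s_\ell\ge m_d\},\qquad p_i=\min\{1,\ \tau^3\alpha_i/m_d\}.$$
Table $i$ is placed in a memory that attains this maximum. If no memory qualifies, there is no table $i$. A packet that passes the guard acts on each table $i$ as follows.

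1. If its rank is at most $\tau/i$, it creates a record for its flow, with count $0$, unless one exists. If its rank is at most $\tau/(2i)$, it also marks the record closed.
2. Independently, with probability $p_i$, it looks up its flow. If there is a record and it is not closed, the count is incremented.

Given the ranks, the final count $c_i$ of a flow is binomial with parameters $n_i$ and $p_i$. A missing record counts as $0$. We refer to the ranks and the choices in step 2 as the *coins* of the flow.

**Quotas.** The guard may hold $6\tau$ records. A table in memory $\ell$ may perform $12\tau^2s_\ell$ operations in step 1 and $6\tau^4a_\ell$ lookups in step 2. If a quota would be exceeded, the layer is *abandoned*, and it reports size $0$ for every key.

**Size estimates.** Set $\hat n_i=n_i$ for the guard and for tables with $p_i=1$. Set $\hat n_i=0$ if there is no table $i$. For the other tables use the lower confidence bound
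$$\hat n_i=\big(\max\{0,\sqrt{c_i}-\sqrt\tau\}\big)^2/p_i .$$
The layer reports $\hat w_d(f)=\lceil\sum_i\hat n_i\rceil$.

In addition to the layers, the sketch picks one key $f^*$ uniformly from $U$ and counts it exactly in memory $0$.

**LEMMA 4.1.** *The sketch always runs within $\lambda H$, for some $\lambda=O(\log^7m)$. With high probability no layer is abandoned.*

**LEMMA 4.2.** *Run layer $d$ without quotas on a flow of size $w$, and let $b=w-\hat w_d$. With high probability over the coins of the flow, either $b=0$, or $1\le b\le w$ and $M(w,b)<m_d$. In layer $D$, we always have $b=0$.*

The proofs are in Sections 8.1 and 8.2.

## 5. ADJUSTED WEIGHTS

For the analysis, define $\hat w_d(f)$ for every key as the value that layer $d$ would report if $f$ took part in it, with all coins and all other depths unchanged. This value does not depend on $\mathrm{dep}(f)$. The estimators use it only when $f$ does take part. Put
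$$G_d=g\big(\min\{\hat w_d(f),L\}\big),\qquad G_{-1}=0,\qquad Y_d=2^d\,\mathbf 1[\mathrm{dep}(f)\ge d].$$

**LEMMA 5.1.** *For fixed $G_0,\dots,G_r$, the sum $\sum_{d=0}^rY_d(G_d-G_{d-1})$ has mean $G_r$ and variance $\sum_{d<r}2^d(G_d-G_r)^2$.*

PROOF. Since $Y_0=1$, the sum equals $G_r+\sum_{d<r}(Y_d-Y_{d+1})(G_d-G_r)$. The sequence $Y_d$ is a martingale, so its increments have mean zero and are orthogonal. Finally, $\mathsf E(Y_{d+1}-Y_d)^2=2^{d+1}-2^d=2^d$. □

**Rare events.** Call a run *irregular* if a layer is abandoned, or if the conclusion of Lemma 4.2 fails for some flow and layer. Let $\Gamma=\max_{j\le L}|g(j)|$. On queries whose keys have size at most $L$, both estimators below always have error at most $m^{O(1)}\Gamma$.

Taking $y=1$ in (1) gives $M(j,1)\le\max_\ell s_\ell\le m$. So every pair $(j,1)$ is unresolved, and
$$\Gamma^2\le m^2\min\{V_H(L),R_H(L,q)\}.$$
With $C$ large enough, irregular runs therefore add at most $\min\{V_H(L),R_H(L,q)\}/m$ to the mean squared error.

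To bound the rest of the error, we may remove the quotas and fix coins for which Lemma 4.2 holds for all flows and layers. Each $G_d$ is then fixed, and the contributions of different flows are independent.

### 5.1 Unbiased adjusted weights

Define
$$A(f)=\sum_{d=0}^DY_d(G_d-G_{d-1})+|U|\,Y_D\,\mathbf 1[f=f^*]\,\big(g(w(f))-G_D\big).$$
This is zero for every key that has no record in the sketch.

PROOF OF THEOREM 3.1(a). Condition on everything except $\mathrm{dep}(f)$ and $f^*$. The first term has mean $G_D$, and the second has mean $g(w(f))-G_D$. So $A(f)$ is unbiased, even with the quotas in force.

For the variance, make the reduction above and let $w=w(f)\le L$. Then $G_D=g(w)$, and the second term vanishes. By Lemma 4.2, each layer is either exact or errs by some $b$ with $\sigma(w,b)<2^{-d}$. Hence
$$(G_d-g(w))^2\le2^{-d}V_H(w).$$
Lemma 5.1 bounds the variance of $A(f)$ by $D\,V_H(w)$. Sum over $J$ and add the contribution of irregular runs. □

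### 5.2 Trading variance for bias

When a query contains few flows of a given size, the deep layers add more variance than they remove bias. Let $r=r(f)$ be the least $d$ such that $2^d\ge q$ or $\hat w_d(f)>m_d$. Define
$$A'(f)=\sum_{d=0}^{r}Y_d(G_d-G_{d-1}).$$
Whether $d\le r$ depends only on the layers before $d$, so $A'(f)$ can be computed from the sketch.

PROOF OF THEOREM 3.2(a). Make the same reduction, and write $R=R_H(L,q)$. For a flow of size $w\le L$, Lemma 4.2 and (2) give
$$(G_d-g(w))^2\le\frac R{q_w}\max\Big\{\frac1{q_w},\,2^{-d}\Big\}.\tag{3}$$

At $d=r$, either $2^r\ge q$ or $w\ge\hat w_r>m2^{-r}$. In both cases $2^r\ge q_w$. So the bias $|G_r-g(w)|$ is at most $\sqrt R/q_w$.

For $d<r$, we have $2^d<q$ and $\hat w_d\le m_d$. Also $w-\hat w_d<m_d$, by Lemma 4.2 and $M(w,b)\ge b$. Thus $w<2m_d$, and so $2^d\le2q_w$. Applying (3) at $d$ and at $r$ gives $2^d(G_d-G_r)^2\le8R/q_w$. By Lemma 5.1, the variance of $A'(f)$ is at most $8DR/q_w$.

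Over the flows of an $(L,q)$-query,
$$\sum_f\frac1{q_{w(f)}}\le\sum_f\Big(\frac1q+\frac{w(f)}m\Big)\le2 .$$
The total squared bias is thus at most $4R$, and the total variance is at most $16DR$. □

## 6. LOWER BOUNDS

Information is measured in nats. We use the standard fact that the relative entropy of a random sign of mean $\mu$, with respect to a uniform sign, lies between $\mu^2/2$ and $\mu^2$.

**LEMMA 6.1.** *Let $X$ be a $T\times n$ matrix of independent uniform bits, and let $N$ be its vector of column sums. If the rows of $X$ are independent given a random variable $\Pi$, then*
$$I(\Pi;N)\le\frac{C_0\ln(T+1)}T\,I(\Pi;X),$$
*where $C_0$ is an absolute constant.*

The proof is in Section 8.3. The choice $\Pi=X$ shows that the factor has the right order.

### 6.1 A stream that hides signs

Fix an algorithm on $H$. Fix a pair $(j_0,b_0)$ with $j_0\le L\le m/2$ that is unresolved for $\lambda H$. Write $M=M(j_0,b_0)$ and $\sigma=M/m$ for its values in $H$, so that $\sigma\le1/\lambda$.

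**LEMMA 6.2.** *There are an integer $j\le j_0$ and powers of two $b\le i\le j$ such that $\Delta(j,b)\ge\Delta(j_0,b_0)/\log_2m$, and every memory satisfies*
$$s_\ell\le M/i\qquad\text{or}\qquad a_\ell\max(1,b^2/i)\le4M .$$

PROOF. Write $b_0$ as a sum of at most $\log_2m$ distinct powers of two. Subtract them from $j_0$ in increasing order. Some step, from $j$ to $j-b$, changes $g$ by the required amount. The largest power exceeds $b_0/2$ and is subtracted last, so $j>j_0/2$.

Let $y\in[b_0,j_0]$ attain the minimum in (1), and let $i$ be the largest power of two not exceeding $\min(y,j)$. Then $b\le i$ and $y/4<i\le y$. Every memory has $s_\ell y\le M$ or $a_\ell\max(1,b_0^2/y)\le M$. These give the two alternatives. □

Call a memory *small* if it satisfies the first alternative, and *slow* otherwise. Put
$$c=\max(1,b^2/i),\qquad T=i/c,\qquad \beta=b/c,\qquad n=m/(2i).$$
These are positive integers, and $\beta^2\le T$.

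**The prefix.** Take $n$ keys and a uniform $T\times n$ bit matrix $X$. The stream begins with $T$ rounds. In round $t$, each key $x$ with $X_{t,x}=1$ sends $c$ packets, in order of keys. So key $x$ sends $cN_x$ packets in all, and the prefix has at most $m/2$ packets.

Let $\Pi$ consist of the algorithm's random string and, for each round,

- the writes made to slow memories during the round, and
- the contents of the small memories at the end of the round.

Then $\Pi$ determines all memories after each round. Given the random string, the entry for round $t$ is a function of the earlier entries and of row $t$ of $X$. The matrices consistent with a value of $\Pi$ therefore form a product of sets of rows. Hence the rows are independent given $\Pi$.

A small memory contributes at most $TM/i$ words to $\Pi$. A slow memory receives at most $4M/c=4TM/i$ writes. There are $O(\log m)$ memories, and the random string is independent of $X$, so $I(\Pi;X)=O(\log^2m)\,TM/i$. Lemma 6.1 now gives
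$$I(\Pi;N)\le\eta n,\qquad\text{where }\ \eta=C_1\sigma\log^3m\tag{4}$$
for a constant $C_1$. By the choice of $\lambda$, we may assume that $\eta$ is below any constant required later.

**The signs.** Let $P$ be the binomial law of $N_x$. Partition the nonnegative integers into the pairs $\{z,z+\beta\}$ with $\lfloor z/\beta\rfloor$ even. If $N_x$ lies in $\{z,z+\beta\}$, declare $x$ *eligible* with probability
$$\min\{P(z),P(z+\beta)\}/P(N_x),$$
using fresh randomness. For an eligible key, set $Z_x=z$. Set $\xi_x=-1$ if $N_x=z$, and $\xi_x=+1$ otherwise. For an ineligible key, set $Z_x=\bot$ and let $\xi_x$ be a fresh uniform sign. By construction, $\xi_x$ is uniform and independent of $Z_x$.

The probability $\kappa$ of being eligible is bounded below by an absolute constant. Indeed, for large $T$, every integer within $3\sqrt T$ of $T/2$ has probability $\Omega(1/\sqrt T)$. Since $\beta\le\sqrt T$, this interval contains $\Omega(\sqrt T)$ complete pairs. For bounded $T$, the pair $\{0,\beta\}$ suffices.

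To *complete* an eligible key $x$, append $j-b-cZ_x$ packets of $x$ to the stream. This number is nonnegative, because $Z_x+\beta\le T$ implies $cZ_x+b\le i\le j$. The completed key has size $j$ if $\xi_x=+1$, and size $j-b$ if $\xi_x=-1$. The appended packets depend on $Z_x$ only.

**LEMMA 6.3.** *For every $r\le n$ there is a fixed set $K$ of $r$ keys such that $W=(\Pi,Z_K)$ satisfies $I(W;\xi_K)\le\eta r$.*

PROOF. The variables $Q_x=(Z_x,\xi_x)$ are independent, and they are generated from $N$ with fresh randomness. By the chain rule and (4),
$$\sum_xI(\Pi,Q_{<x};Q_x)=I(\Pi;Q)\le\eta n.$$
Let $K$ index the $r$ smallest terms. Removing the keys outside $K$ from $Q_{<x}$ cannot increase a term, so $I(\Pi;Q_K)\le\eta r$. Since $\xi_K$ is independent of $Z_K$,
$$I(W;\xi_K)=I(\Pi;\xi_K\mid Z_K)\le I(\Pi;Q_K).\qquad\square$$

Write $\Delta=\Delta(j,b)$ and $\bar g=(g(j)+g(j-b))/2$. We may assume that $\Delta>0$. Replacing $g$ by $-g$ if necessary, a completed key $x$ has $g$-value $\bar g+\xi_x\Delta/2$.

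### 6.2 Unbiased estimators

PROOF OF THEOREM 3.1(b). Take $K=\{x\}$ from Lemma 6.3, and let $\mu=\mathsf E[\xi_x\mid W]$. Then $\mathsf E\mu^2\le2\eta$. Let $\mathsf E'$ denote expectation given that $x$ is eligible, an event that $W$ determines. Then $\mathsf E'\mu^2\le2\eta/\kappa$.

Complete $x$ and query it. The estimate minus $\bar g$ is a function $F$ of $W$. Unbiasedness and the Cauchy–Schwarz inequality give
$$\Delta/2=\mathsf E'[F\xi_x]=\mathsf E'[F\mu]\le\sqrt{\mathsf E'F^2\cdot2\eta/\kappa}.$$
The variance of the estimate, averaged over our random streams, is $\mathsf E'F^2-\Delta^2/4$. For $\eta\le\kappa/4$, it is therefore at least
$$\frac{\kappa\Delta^2}{16\eta}\ \ge\ \frac{\Delta(j_0,b_0)^2}{O(\log^5m)\,\sigma}\ \ge\ \frac{\Delta(j_0,b_0)^2}{\lambda\sigma}.$$
Some stream has at least the average variance. Choose $(j_0,b_0)$ to attain $V_{\lambda H}(L)$. □

### 6.3 Arbitrary estimators

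PROOF OF THEOREM 3.2(b). Let $r=\min\{q,\lfloor m/(2j)\rfloor\}$, so that $q_{j_0}/4\le r\le n$. We show that the worst-case mean squared error is
$$\Omega\big(\Delta^2\min\{r^2,\ r/\eta\}\big).\tag{5}$$
Applied to a pair $(j_0,b_0)$ that attains $R_{\lambda H}(L,q)$, this proves the theorem.

In the experiment of Section 6.2, any estimator has mean squared error at least $(\Delta^2/4)(1-\mathsf E'\mu^2)\ge\Delta^2/8$. This gives (5) when $r\le(16/\kappa)^2$. Assume that $r$ is larger, and take $K$ and $W$ from Lemma 6.3.

For a parameter $\theta\in[0,1]$, draw a sign $B_x$ independently for each $x\in K$, with $\Pr[B_x=1\mid\xi_x]=(1+\theta\xi_x)/2$. Let $J$ be the set of eligible keys in $K$ with $B_x=1$. Complete these keys and query $J$. The stream has at most $m/2+rj\le m$ packets, and $J$ is an $(L,q)$-query. We have
$$g(J)=|J|\bar g+S\Delta/2,\qquad\text{where } S=\sum_{x\in J}\xi_x .$$
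So the algorithm yields an estimate $\hat S$ of $S$ that is a function of $(W,B)$. The variable $S$ is a sum of $r$ independent terms in $[-1,1]$. Its mean is $\kappa\theta r/2$ and its variance is at most $r$.

Neither the law of $W$ nor the law of $B$ depends on $\theta$, and the two are independent at $\theta=0$. Hence the relative entropy between the laws of $(W,B)$ at $\theta$ and at $0$ equals $I(W;B)$. With $\mu_x=\mathsf E[\xi_x\mid W,\xi_{<x}]$ and all indices in $K$,
$$I(W;B)\le\sum_xI(W,\xi_{<x};B_x)\le\theta^2\sum_x\mathsf E\mu_x^2\le2\theta^2I(W;\xi_K)\le2\theta^2\eta r .$$

Choose $\theta=\min\{1,\,1/(4\sqrt{\eta r})\}$. By Pinsker's inequality, the two laws are within total variation distance $1/4$. So under one of them, $\hat S$ differs from $\mathsf ES$ by at least $\kappa\theta r/4$ with probability at least $3/8$. Under that law,
$$\sqrt{\mathsf E(\hat S-S)^2}\ \ge\ \frac{\kappa\theta r}8-\sqrt r\ \ge\ \frac{\kappa\theta r}{16}.$$
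The last step uses $r\ge(16/\kappa)^2$ and $\eta\le(\kappa/64)^2$. Multiplying by $\Delta/2$ and squaring gives (5). □

## 7. CONSEQUENCES FOR ROUTER DESIGN

### 7.1 SRAM and DRAM

Consider $s$ words with unlimited access and $k$ words with $a$ accesses, where $s\le k\le a$. The quantity minimized in (1) is $\min\{ky,\max(sy,a,ab^2/y)\}$. The terms $sy$ and $ab^2/y$ cross at $y=b\sqrt{a/s}\ge b$. Therefore
$$M(j,b)=\min\Big\{kb,\ \max\big(a,\ b\sqrt{as},\ ab^2/j\big)\Big\}.\tag{6}$$
The term $kb$ is the limit set by capacity. The other three correspond to flow sampling, to moving flows from DRAM into SRAM, and to packet sampling.

**COROLLARY 7.1.** *Let $\lambda\le s\le k\le a\le m/\lambda$ and $L\le m/2$. Up to polylogarithmic factors, the least worst-case variance of an unbiased estimator, over keys of size at most $L$, is as follows.*

1. *For packet counts, $g(w)=w$, it is*
$$\min\Big\{\frac{Lm}k,\ \ \frac{m^2}{k^2}+\min\Big(\frac{Lm}a,\frac{m^2}{as}\Big)\Big\}.$$
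2. *For the flow size distribution, $g(w)=\mathbf 1[w\ge j]$ with $1\le j\le L$, it is $m/k$.*
3. *For a soft quota, where $g$ is $0$ up to $L-b$ and rises linearly to $1$ at $L$, it is $m/M(L,b)$, provided $M(L,b)\le m/\lambda$.*

PROOF. Apply Theorem 3.1(a) to $\lambda^{-1}H$ and Theorem 3.1(b) to $H$. Scaling the resources by $\lambda^{\pm1}$ changes each stated expression by a factor of at most $\lambda^2$. So it suffices to evaluate $V_H(L)$ when $a\le m$, and in case 3 when also $M(L,b)\le m$. By (6), $M(j,b)$ is nonincreasing in $j$, and both $M(j,b)$ and $b^2/M(j,b)$ are nondecreasing in $b$.

In case 1, the maximum is at $j=L$ and the largest unresolved $b\le L$. If $L\le m/k$, this is $b=L$, which gives $Lm/k$. Otherwise it is the integer part of
$$b^*=\max\big\{m/k,\ \min\big(m/\sqrt{as},\ \sqrt{Lm/a}\big)\big\},$$
which gives $\Theta((b^*)^2)$. In case 2, all values of $M$ are at least $k$, and $M(j,1)=k$. In case 3, a pair $(j',b')$ has $\Delta(j',b')\le\min(1,b'/b)$, so the maximum is at $(L,b)$. □

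Case 3 shows that every regime of (6) governs some statistic. For an example of case 1, let $s=m^{1/3}$, $k=m^{1/2}$, and $a=m^{2/3}$, and consider a flow of size $m/2$. SH in SRAM and the hybrid of [6] in DRAM each have variance of order $m^{4/3}$. The optimum is $m$, up to polylogarithmic factors.

### 7.2 The equivalent fast memory

A single memory of $k$ words with unlimited access has $M(j,b)=kb$. The next corollary identifies the largest such memory that a hierarchy can replace for all statistics at once.

**COROLLARY 7.2.** *Let $h\ge1$, $s_0<\dots<s_h$, and $a_1>\dots>a_h$. Put*
$$k^*=\min\Big\{s_h,\ \min_{1\le\ell\le h}\sqrt{s_{\ell-1}a_\ell}\Big\}.$$
*For every $g$, both quantities in (2) are at most their values for a single memory of $k^*$ words with unlimited access. Conversely, if $a_1\le m/(2\lambda)$, every unbiased estimator of flow sizes on $H$ has variance $\Omega(m^2/(\lambda k^*)^2)$ for some stream and key.*

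A single fast memory of $k$ words has $V(L)\le m^2/k^2$ for flow sizes. So under the stated condition, $k^*$ cannot be improved by more than a polylogarithmic factor.

PROOF. For the first claim we show that $M(j,b)\ge k^*b$. Given $y\ge b$, let $\ell$ be the first index with $s_\ell y\ge k^*b$. It exists because $s_h\ge k^*$. If $\ell=0$, we are done. Otherwise $s_{\ell-1}<k^*b/y$, so
$$a_\ell\ge (k^*)^2/s_{\ell-1}>k^*y/b,$$
and hence $a_\ell b^2/y>k^*b$.

For the converse, suppose first only that $a_1\le m/2$, and let $b=\lfloor m/(2k^*)\rfloor\ge1$. We claim that $(m/2,b)$ is unresolved. If $k^*=s_h$, take $y=b$ in (1). If $k^*=\sqrt{s_{\ell-1}a_\ell}$, take $y=m/(2s_{\ell-1})$, which lies in $[b,m/2]$. The memories before $\ell$ then have $s_{\ell'}y\le m/2$, and the others have $a_{\ell'}\max(1,b^2/y)\le m/2$. This proves the claim, so $V_H(m/2)\ge b^2$ for $g(w)=w$. Apply this to $\lambda H$ and use Theorem 3.1(b). □

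With two memories, $k^*=\min\{k,\sqrt{as}\}$. The slow memory thus reaches its full value at $a=k^2/s$ accesses, a number that does not grow with the length of the stream.

## 8. DEFERRED PROOFS

We use two forms of the Chernoff bound.

- (C1) A sum of independent $[0,1]$ variables with mean $\mu$ exceeds any $r\ge6\mu$ with probability at most $2^{-r}$.
- (C2) A binomial variable $c$ with mean $\mu$ satisfies $\Pr[\,|\sqrt c-\sqrt\mu|>\sqrt\tau\,]\le2e^{-\tau}$.

The second holds because the usual exponent $x\ln(x/\mu)-x+\mu$ is at least $(\sqrt x-\sqrt\mu)^2$.

### 8.1 Resources of the sketch

PROOF OF LEMMA 4.1. Store each table as a balanced search tree, with $O(1)$ words per record and $O(\log m)$ accesses per operation. There are $O(\log^2m)$ tables. Their quota counters are kept in memory $0$, along with a packet counter that indexes the coins. The quotas then give the resource bound.

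Fix a layer $d$. The number of guard records is a sum of independent indicators with mean at most $\sum_f2^{-d}w(f)\tau/m_d\le\tau$. By (C1), the guard meets its quota with high probability.

Let $\mathcal P$ consist of the first $\min\{w(f),m_d\}$ packets of each flow $f$ in the layer. Then $|\mathcal P|/m_d$ is a sum of independent $[0,1]$ variables with mean at most $1$. So $|\mathcal P|\le\tau m_d$ with high probability. A flow with at least $m_d$ packets enters the guard within its first $m_d$ packets, except with probability $e^{-\tau}$. Hence, with high probability, only packets of $\mathcal P$ reach the tables.

Fix depths for which $|\mathcal P|\le\tau m_d$, and consider table $i$ in memory $\ell$. The expected number of packets of $\mathcal P$ with rank at most $\tau/i$ is at most $\tau^2m_d/i\le2\tau^2s_\ell$. The expected number selected for a lookup is at most $\tau m_dp_i\le\tau^4a_\ell$. Both counts are binomial. Apply (C1) and take a union bound over all tables. □

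### 8.2 Accuracy of a layer

PROOF OF LEMMA 4.2. In layer $D$ we have $m_D=1$, so the guard counts the whole flow. In any other layer, the following hold with high probability for all $i<m_d$.

- Segments $1,2,4,\dots,i$ together contain fewer than $i$ packets. This is clear if $w<i$. Otherwise, one of the first $i$ packets has rank at most $\tau/(2i)$, except with probability $e^{-\tau/2}$.
- If table $i$ exists, then $|\sqrt{c_i}-\sqrt{p_in_i}|\le\sqrt\tau$, by (C2).

The second property gives $0\le\hat n_i\le n_i$ for every $i$, so $0\le b\le w$. When $p_i<1$, it also gives $p_i\hat n_i\ge p_in_i-4\sqrt{\tau p_in_i}$, that is,
$$n_i-\hat n_i\le4\sqrt{\tau n_i/p_i}=\frac4\tau\sqrt{\frac{n_im_d}{\alpha_i}}.\tag{7}$$

Suppose, for a contradiction, that $b\ge1$ and $M(w,b)\ge m_d$. The guard makes no error. By the first property, the other segments with $i\le b/2$ have total error less than $b/2$.

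Consider a segment with $b/2<i<m_d$, and put $y=\min(2i,w)$. Then $b\le y\le w$ and $n_i\le y$. By (1), some memory has
$$s_\ell y\ge m_d\qquad\text{and}\qquad a_\ell\ge m_d\min(1,y/b^2).$$
This memory qualifies for table $i$, so the table exists and $\alpha_i\ge a_\ell$. If $p_i=1$, the segment is counted exactly. Otherwise $\alpha_i<m_d$, which forces $\alpha_i\ge m_dy/b^2$. Then (7) bounds the error by $4b/\tau$.

There are at most $D$ such segments and $\tau\ge8D$, so their total error is at most $b/2$. Hence $w-\sum_i\hat n_i<b$. This contradicts $b=w-\lceil\sum_i\hat n_i\rceil$. □

### 8.3 Information about sums

We first treat a single column. Write the bits as signs.

**LEMMA 8.1.** *Let $\zeta_1,\dots,\zeta_T$ be independent signs with means $\delta_t$, and put*
$$u^2=\Big(\sum_t\delta_t\Big)^2+\sum_t\delta_t^2 .$$
*Let $P_\delta$ be the law of $\sum_t\zeta_t$. Then*
$$\mathrm{KL}(P_\delta\|P_0)\le e^3\big(2\ln(T+1)+3\big)\,u^2/T .$$

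PROOF. We may assume that $u>0$. Put $\rho=e^3u^2/T$, and let $\mathrm e_r$ be the elementary symmetric polynomial of degree $r$.

The density of $\zeta$ with respect to uniform signs is $\prod_t(1+\delta_t\zeta_t)$. Averaging over permutations shows that the density of $P_\delta$ with respect to $P_0$ is
$$\sum_{r=0}^T\mathrm e_r(\delta)\,\mathrm e_r(\zeta)\Big/\binom Tr .$$
Under uniform signs, the functions $\mathrm e_r(\zeta)$ are orthogonal, with squared norms $\binom Tr$. Therefore
$$\chi^2(P_\delta\|P_0)=\sum_{r=1}^T\mathrm e_r(\delta)^2\Big/\binom Tr .$$

For complex $z$ we have $|1+\delta_tz|^2\le\exp(2\delta_t\operatorname{Re}z+\delta_t^2|z|^2)$. Hence
$$\Big|\prod_t(1+\delta_tz)\Big|\le\exp\big(u|z|+u^2|z|^2/2\big).$$
The coefficient of $z^r$ in this product is $\mathrm e_r(\delta)$. Cauchy's estimate on the circle $|z|=\sqrt r/u$ gives $\mathrm e_r(\delta)^2\le(e^3u^2/r)^r$. Since $\binom Tr\ge(T/r)^r$, we get $\chi^2\le\sum_{r\ge1}\rho^r$. If $\rho\le1/2$, then $\mathrm{KL}\le\chi^2\le2\rho$, which suffices.

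Suppose $\rho>1/2$. The standard entropy bound on binomial coefficients gives $P_0(v)\ge e^{-v^2/T}/(T+1)$ for every possible value $v$ of the sum. Under $P_\delta$, the second moment of the sum is at most $T+u^2$. Dropping the nonnegative entropy of $P_\delta$,
$$\mathrm{KL}(P_\delta\|P_0)\le\ln(T+1)+1+u^2/T\le\big(2\ln(T+1)+3\big)\rho .\qquad\square$$

PROOF OF LEMMA 6.1. Let $\Pi_x$ consist of $\Pi$ and the columns of $X$ before column $x$. The columns are independent, so the chain rule gives
$$I(\Pi;N)\le\sum_xI(\Pi_x;N_x),\qquad I(\Pi;X)=\sum_xI(\Pi_x;X_{\cdot,x}).\tag{8}$$

Fix $x$. The rows are independent given $\Pi$, and conditioning on a prefix of each row preserves this. So given $\Pi_x$, the entries of column $x$ are independent signs. Let $\delta_t$ be their conditional means. Then
$$I(\Pi_x;X_{\cdot,x})\ge\tfrac12\,\mathsf E\sum_t\delta_t^2 .$$
For $t\ne t'$, conditional independence also gives
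$$\mathsf E[\delta_t\delta_{t'}]=\mathsf E[X_{t,x}X_{t',x}]=0 .$$
Hence $\mathsf Eu^2=2\,\mathsf E\sum_t\delta_t^2\le4\,I(\Pi_x;X_{\cdot,x})$. By Lemma 8.1,
$$I(\Pi_x;N_x)=\mathsf E\,\mathrm{KL}(P_\delta\|P_0)\le\frac{4e^3\big(2\ln(T+1)+3\big)}T\,I(\Pi_x;X_{\cdot,x}).$$
Sum over $x$ and use (8). □

## 9. CONCLUSION

For worst-case streams, and up to polylogarithmic factors, formula (1) determines how well a memory hierarchy can estimate any function of flow size over subpopulations whose flows have at most $m/2$ packets. Cascades of hybrid sample-and-hold tables on nested flow samples attain the optimum for all functions at once, and free reads would not improve it. It remains open to reduce the logarithmic factors, and to find the corresponding formula for all functions when the flow size distribution is restricted.
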